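\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Partially linear models on unknown Riemannian manifolds:\\ the critical dimension and the minimax exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
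\maketitle

\begin{abstract}
Consider the model $y=\bx^\top\bbeta+g(t)+\varepsilon$, $\bx=\bphi(t)+\eta$, with independent errors of unknown laws and bounded fourth moments. The variable $t$ lies on an unknown closed $d$-dimensional submanifold of $\R^D$, with reach bounded below and $k\geq2$ bounded derivatives. Its density is only assumed bounded above and below, and $g$ and $\bphi$ have Laplace--Beltrami Sobolev smoothness $s\geq k+1$. When $D$ and the bounds defining the model are large enough, we prove that $\bbeta$ is uniformly root-$n$ estimable if and only if $d\leq4(k+1)$, however large $s$ is. For manifolds of bounded reach the critical dimension is twelve. Above the critical dimension the minimax rate is $n^{-2(k+2)/(d+4)}$, up to a factor $n^{o(1)}$. Below it we obtain the same normal limit as on a known manifold. The critical dimension does not change if the manifold is known to be isometric to a flat torus.
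\end{abstract}

\noindent{\em Key words and phrases:} Isometric embedding, Minimax rates, Partially linear models, Riemannian manifolds.

\section{Introduction}

Partially linear models go back to \cite{eng}. Their appeal is that the linear coefficient can be estimated at the parametric rate although the rest of the model cannot, see \cite{rob,sp,dn}. In Euclidean space this survives in any dimension $d$ if the nonparametric components have $s\geq d/4$ derivatives. The role of this threshold in semiparametric problems is studied in \cite{rltv}.

Gonz\'alez-Manteiga, Henry and Rodriguez \cite{ghr} carried the model to covariates on a Riemannian manifold and gave a normal limit for the coefficient. Their estimator uses the geodesic distance and the volume density, through the kernel of \cite{pel}, and their bandwidth conditions are compatible only for $d\leq3$. Often, however, the covariate is recorded as a vector in $\R^D$ and the manifold that carries it is unknown. For estimating a regression function, several papers show that this costs nothing under suitable conditions: \cite{bl} for two derivatives, \cite{gbt} for up to three, and \cite{rr}, up to logarithms, for any smoothness when the manifold is smoother than the function.

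We ask whether the coefficient can also be estimated without knowing the geometry. Suppose that the manifold is controlled to order $k\geq2$, the design density is bounded above and below, and the regression functions have intrinsic smoothness $s\geq k+1$. If the ambient dimension and the bounds defining the model are large enough, the minimax rate for $\bbeta$ is
\[
n^{-1/2}\quad\text{if } d\leq4(k+1),\qquad\qquad n^{-2(k+2)/(d+4)+o(1)}\quad\text{if } d>4(k+1).
\]
The smoothness $s$ does not appear. On a known manifold enough smoothness gives the parametric rate in every dimension. On an unknown one the second rate cannot be improved by a power of $n$ even when $g$ and $\bphi$ are eigenfunctions of the Laplacian with eigenvalue one.

Several ingredients come from earlier work. Our class of manifolds is a version of that in \cite{al}, and estimating a metric by an interpolating manifold is done in \cite{acc}, see also \cite{abl}. Our first estimator is a series estimator as in \cite{dn}. The second uses differences over very close pairs, as in \cite{sgwh}, and two independent pilot fits, as in \cite{nr}. To our knowledge, correcting close pairs by a coarser fit, and the resulting Euclidean exponent $2(s+1)/(d+4)$ for variance estimation, are due to \cite{dmrw}. The main work here is the lower bound. It borrows moment matching (see \cite{wy}), the coated inclusions of \cite{hs}, heaps of pieces \cite{vie} and local isometric perturbation \cite{gun}.

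Section \ref{est} defines the estimators and Section \ref{asym} gives their asymptotic behavior. Section \ref{low} contains the lower bounds. All proofs are collected in the Appendix.

\section{Estimators}\label{est}
\subsection{Model and estimators}

We observe independent copies $(y_i,\bx_i,t_i)\in\R\times\R^p\times\R^D$, $1\leq i\leq n$, of a vector satisfying
\begin{equation}\label{model}
y=\bx^\top\bbeta+g(t)+\varepsilon,\qquad \bx=\bphi(t)+\eta,
\end{equation}
where $t$ belongs to an unknown submanifold $M$ and $\bphi=(\phi_1,\dots,\phi_p)^\top$. Put $\phi_0=g+\bphi^\top\bbeta$. The first $N$ values of $t$ are used only to build a finite-dimensional space $V_h$ of functions on $\R^D$, described in Section \ref{space}.

For the first estimator, let $\wh\phi_0$ and $\wh\bphi$ be the least squares fits of $y$ and $\bx$ in $V_h$, based on the remaining observations, and set
\[
\wh\bbeta=\arg\min_{\mathbf b}\sum_{i>N}\big[(y_i-\wh\phi_0(t_i))-(\bx_i-\wh\bphi(t_i))^\top\mathbf b\big]^2 .
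\]

The second estimator is meant for large $d$. Form four blocks $0,1,2,3$ of size $N=\lfloor n/4\rfloor$, where block $0$ defines $V_h$. For $a=1,2$, compute the least squares fits $\wh\phi_0^{(a)}$ and $\wh\bphi^{(a)}$ from block $a$. Call a pair $i<j$ of block $3$ \emph{close} if $|t_i-t_j|\leq\rho$, and let $\mathcal I$ be the set of close pairs that share no index with another close pair. Let $X^{(a)}$ be the matrix with rows
\[
\big[(\bx_i-\wh\bphi^{(a)}(t_i))-(\bx_j-\wh\bphi^{(a)}(t_j))\big]^\top,\qquad (i,j)\in\mathcal I,
\]
define $Y^{(a)}$ in the same way from $y$, and set
\[
\wt\bbeta=\big(X^{(1)\top}X^{(2)}\big)^{-1}X^{(1)\top}Y^{(2)}.
\]
Either estimator is set to zero if the matrix to be inverted is singular.

\subsection{Nonparametric estimation on an unknown manifold}
\subsubsection{Preliminaries}

Fix integers $d\geq1$, $k\geq2$, $D>d$ and a constant $L\geq1$. The reach of a set is the largest radius within which every point has a unique nearest point in the set \cite{fed}. Let $\cM$ be the class of compact connected $C^\infty$ submanifolds $M\subset B(0,L)\subset\R^D$, of dimension $d$ and without boundary, that have reach at least $1/L$ and the following property. For each $z\in M$ there is a map
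\[
G_z:\{\xi\in T_zM:|\xi|<1/L\}\to(T_zM)^\perp,\qquad G_z(0)=0,\quad dG_z(0)=0,
\]
with derivatives of order at most $k$ bounded by $L$, whose graph $\{z+\xi+G_z(\xi)\}$ lies in $M$ and contains $M\cap B(z,1/L)$. For $k=2$ this property follows from the bound on the reach, after a change of $L$.

Each $M$ carries the induced metric $\gamma$. Let $\mu_j\geq0$ and $e_j$ be the eigenvalues and orthonormal eigenfunctions of its Laplace--Beltrami operator $\Delta=-\dv\nabla$. We write $\|\cdot\|$ for the norm of $L^2(M)$ and
\[
\|u\|_s^2=\sum_j\max(1,\mu_j)^s\langle u,e_j\rangle^2 .
\]
This norm depends on the Riemannian manifold and not on its embedding.

\subsubsection{The approximating space}\label{space}

Fix a sequence in $\cM$ that is dense for the Hausdorff distance. Let $\wh M$ be its first member that passes within $N^{-k/d}$ of each of $t_1,\dots,t_N$. Let $\pi:\R^D\to\wh M$ be a Borel nearest point map, and let $(\wh\mu_j,\wh e_j)$ be the eigenpairs of $\wh M$. For a bandwidth $h$, define
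\[
V_h=\operatorname{span}\{\wh e_j\circ\pi:\ \wh\mu_j\leq h^{-2}\}.
\]
The choice of $\wh M$ is measurable and uses $d$, $k$ and $L$. We do not claim that it is computationally practical.

\section{Asymptotic behavior}\label{asym}

Let $\cP_s$ be the set of distributions that satisfy (\ref{model}) and the conditions below.
\begin{enumerate}
\item[$H1.$] $M\in\cM$, and $t$ has a density $f$ with respect to the volume of $M$, with $1/L\leq f\leq L$.
\item[$H2.$] $|\bbeta|\leq L$, $\|g\|_s\leq L$ and $\|\phi_j\|_s\leq L$ for $1\leq j\leq p$.
\item[$H3.$] The variables $t,\eta,\varepsilon$ are independent. The errors are centered, $E|\eta|^4+E\varepsilon^4\leq L$, $\sigma^2_\varepsilon=E\varepsilon^2>0$, and the eigenvalues of $\Sigma=E\eta\eta^\top$ are at least $1/L$.
\end{enumerate}

\begin{remark}
Conditions $H1$ and $H3$ are of the same kind as $H1$ and $H5$ in \cite{ghr}. The manifold, the density and the error laws are all unknown, and $f$ need not be continuous.
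\end{remark}

\begin{theorem}\label{upper}
Let $s\geq k+1$ and $r_n=n^{-2(k+2)/(d+4)}$. Under $H1$ to $H3$ the following hold, and the $O_P$ bounds are uniform over $\cP_s$.
\begin{enumerate}
\item[(a)] If $d<4(k+1)$, $N=\lceil n/\log n\rceil$ and $h=N^{-1/d}$, then $\wh\bbeta-\bbeta=O_P(n^{-1/2})$ and
\[
\sqrt n(\wh\bbeta-\bbeta)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\sigma_\varepsilon^2\Sigma^{-1}).
\]
\item[(b)] If $d=4(k+1)$, $N=\lceil n/2\rceil$ and $h=C_1n^{-1/d}$ with $C_1$ a large enough constant, then $\wh\bbeta-\bbeta=O_P(n^{-1/2})$.
\item[(c)] If $d>4(k+1)$, $h=(\log^2n/n)^{1/d}$ and $\rho=(nr_n)^{-2/d}$, then $\wt\bbeta-\bbeta=O_P(r_n\log n)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{known}
The limit in (a) is the one given in \cite{ghr} for a known manifold. If $M$ is known we may take $\wh M=M$. The approximation error of $V_h$ is then $O(h^s)$, and the proof of (b) gives the rate $n^{-1/2}$ whenever $s\geq d/4$.
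\end{remark}

\section{Lower bounds and the critical dimension}\label{low}

Throughout this section $D\geq D_0(d)$ and $L\geq L_0(d,k,p)$, for constants provided by the proofs. Infima are over all estimators $\mathbf b_n$.

\begin{theorem}\label{lower}
Let $d>4(k+1)$. For every $s>0$ and $\epsilon>0$,
\[
\liminf_{n\to\infty}\ \inf_{\mathbf b_n}\ \sup_{P\in\cP_s}P\big(|\mathbf b_n-\bbeta|\geq n^{-\epsilon}r_n\big)\geq\tfrac12 .
\]
This remains true on the submodel in which the errors are Gaussian, $\Delta g=g$ and $\Delta\phi_j=\phi_j$ for all $j$.
\end{theorem}

The manifolds used for this theorem have rapidly varying curvature. The next result shows that the parametric rate is also lost when the intrinsic geometry is flat and known, and only the embedding is not. Let $\T=(\R/2\pi\mathbb Z)^d$ and $\varphi(z)=\sum_{l=1}^d\cos z_l$.

\begin{theorem}\label{flat}
Let $d>4(k+1)$. Consider the submodel of $\cP_s$ with Gaussian errors in which $M$ is isometric to $\T$, by an isometry under which $g$ and the $\phi_j$ are multiples of $\varphi$. On this submodel the bound of Theorem \ref{lower} holds with $r_n$ replaced by $n^{-(4k+6)/(d+4k+8)}$, which is polynomially larger than $n^{-1/2}$.
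\end{theorem}

No estimator beats $n^{-1/2}$ in the Gaussian submodel with $g=0$ and $\bphi=0$. Together with the three theorems this gives our main conclusion.

\begin{corollary}
Let $s\geq k+1$, $D\geq D_0$ and $L\geq L_0$. The supremum of the exponents $a$ for which some estimator has error $O_P(n^{-a})$ uniformly over $\cP_s$ is
\[
\min\Big\{\frac12,\ \frac{2(k+2)}{d+4}\Big\}.
\]
A uniformly root-$n$ consistent estimator exists if and only if $d\leq4(k+1)$, both on $\cP_s$ and on the submodel of Theorem \ref{flat}.
\end{corollary}

\begin{remark}
The idea of the proofs is as follows. Wrinkling the manifold along a thin shell changes an eigenfunction inside the shell, and leaves the manifold unchanged on both sides. If no observation falls in the shell, the wrinkle is invisible, and a random wrinkle imitates additional error variance. The prior must be fixed before the sample is drawn, so it cannot choose the shell that the sample misses. A signed mixture of design densities can make that choice. Lemma \ref{test} converts such signed mixtures into probability priors.
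\end{remark}

\begin{remark}
The lower bounds use rough design densities, unknown error variances and a large codimension. We do not determine the rate when one of these is excluded, nor the exact exponent on the flat submodel, nor the subpolynomial factor between Theorems \ref{upper}(c) and \ref{lower}.
\end{remark}

\appendix
\section{Appendix}

The letters $c$ and $C$ denote positive constants that depend neither on $n$ nor on the distribution, and $n$ is always large.

\subsection{Upper bounds}

Let $\Omega$ be the event that every point of $M$ is within $N^{-1/(2d)}$ of one of $t_1,\dots,t_N$. By $H1$ and a covering argument, $P(\Omega)\to1$ uniformly.

\begin{lemma}\label{geom}
Under $H1$, on $\Omega$ the map $\pi:M\to\wh M$ is a diffeomorphism. Let $\wh\gamma$ be the metric that it pulls back to $M$, and let $\vartheta(z)$ be the operator norm of $\wh\gamma-\gamma$ at $z$. Then $\sup_z\vartheta(z)=o(1)$ on $\Omega$, and $\sup_zE[\vartheta(z)^21_\Omega]\leq CN^{-2k/d}$.
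\end{lemma}

\begin{proof}
Polynomials of degree less than $k$ satisfy $\sup|\nabla q|\leq C\sup|q|$ on the unit ball. Hence there is $a>0$ such that $\sup|q|\leq2\sup_Y|q|$ for every $a$-dense subset $Y$ of that ball. Let $H=H(z)$ be the least $r\in\{2^jN^{-1/d}:j\geq0\}$ for which the sample points in the graph of $G_z$ over $B(0,r)$ project onto an $ar$-dense subset of $B(0,r)$. A given $r\leq1/L$ fails with probability at most $C\exp(-cNr^d)$, and $H\leq CN^{-1/(2d)}$ on $\Omega$. Therefore $E[H^{2k}1_\Omega]\leq CN^{-2k/d}$.

On $\Omega$ all of $M$ is within $o(1)$ of $\wh M$. Put $\wh z=\pi(z)$, let $\mathsf P$ be the orthogonal projection on $T_{\wh z}\wh M$, and let $\wh G$ be the graph map of $\wh M$ at $\wh z$. The function $\Phi(x)=(I-\mathsf P)(x-\wh z)-\wh G(\mathsf P(x-\wh z))$ vanishes on $\wh M\cap B(\wh z,1/L)$. On $B(0,H)$ the function $w(\xi)=\Phi(z+\xi+G_z(\xi))$ has $k$ bounded derivatives, and it is $O(N^{-k/d})=O(H^k)$ at the projected sample points. Applying the polynomial inequalities to its Taylor polynomial gives $|w(0)|\leq CH^k$ and $|dw(0)|\leq CH^{k-1}$. That is,
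\[
|z-\wh z|\leq CH^k,\qquad |(I-\mathsf P)\xi|\leq CH^{k-1}|\xi|\quad(\xi\in T_zM).
\]
Now $d\pi_z=(I-S)^{-1}\mathsf P$, where $S$ is the shape operator of $\wh M$ in the direction $z-\wh z$, and $\|S\|\leq L|z-\wh z|$. Thus $\vartheta(z)\leq C(H^k+H^{2k-2})\leq CH^k$, which proves both bounds.

In particular $\pi$ is a local diffeomorphism. Its image is open and closed, so it is onto. If $\pi(z')=\pi(z)$, then $z'=z+\xi+G_z(\xi)$ with $|\xi|=o(1)$ and $\mathsf P(z'-z)=0$. So $|\xi|/2\leq|\mathsf P\xi|\leq C|\xi|^2$, and $\xi=0$.
\end{proof}

\begin{lemma}\label{approx}
Assume $H1$ and $N^{-1/d}\leq h\leq1$.
\begin{enumerate}
\item[(i)] $\dim V_h\leq Ch^{-d}$. On $\Omega$, every $v\in V_h$ satisfies $\sup_Mv^2\leq Ch^{-d}\|v\|^2$ and $\|\nabla v\|\leq Ch^{-1}\|v\|$.
\item[(ii)] Let $\wh P$ be the $L^2(\wh\gamma)$ projection on $V_h$. For every nonrandom $u$ with $\|u\|_{k+1}\leq L$,
\[
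E\big[1_\Omega\big(h^{-2}\|u-\wh Pu\|^2+\|\nabla(u-\wh Pu)\|^2\big)\big]\leq Ch^{2k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On a closed manifold with Ricci curvature bounded below, the heat kernel at time $h^2\leq1$ is at most $C/\operatorname{vol}B(z,h)$ on the diagonal \cite{ly}. The reach bounds the curvature of $\wh M$, and its balls have volume at least $ch^d$. Hence $\sum_{\wh\mu_j\leq h^{-2}}\wh e_j^{\,2}\leq Ch^{-d}$. This and the definition of $V_h$ give (i), because on $\Omega$ the norms defined by $\gamma$ and $\wh\gamma$ are equivalent.

For (ii), note that $\|q\|_{\wh\gamma}\leq h\|\nabla q\|_{\wh\gamma}$ whenever $\wh Pq=0$, so it suffices to bound the gradient. Let $u_0$ be the projection of $u$ on the eigenfunctions of $M$ with $\mu_j\leq h^{-2}$, and let $u_j=\Delta^ju_0$. These functions are nonrandom, and
\[
\|\nabla(u-u_0)\|\leq Ch^k,\qquad \|\nabla u_j\|+h\|u_{j+1}\|\leq Ch^{-2j},\qquad \|\nabla u_k\|\leq Ch^{-k}.
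\]
As $I-\wh P$ decreases the $\wh\gamma$-Dirichlet energy, we may replace $u$ by $u_0$. Put $q_j=(I-\wh P)u_j$ and $a_j=\|\nabla q_j\|_{\wh\gamma}$. We have
\[
a_j^2=\langle\nabla u_j,\nabla q_j\rangle_{\wh\gamma},\qquad
\langle\nabla u_j,\nabla q_j\rangle_{\gamma}=\langle u_{j+1},q_j\rangle_\gamma,\qquad
\langle u_{j+1},q_j\rangle_{\wh\gamma}=\langle q_{j+1},q_j\rangle_{\wh\gamma}\leq h^2a_{j+1}a_j .
\]
Each of the two changes of metric has pointwise relative error $O(\vartheta)$. Hence
\[
a_j\leq h^2a_{j+1}+C\|\vartheta\nabla u_j\|+Ch\|\vartheta u_{j+1}\|.
\]
Iterate for $0\leq j<k$. Since $h^{2k}a_k\leq Ch^k$, Lemma \ref{geom} and Fubini's theorem give $E[1_\Omega a_0^2]\leq C(h^{2k}+N^{-2k/d})\leq Ch^{2k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
(a) and (b). Stack the last $n-N$ observations as $X=\Phi+\mathsf H$ and $Y-X\bbeta=\mathbf g+\mathbf e$, where $\mathsf H$ and $\mathbf e$ contain the errors. Let $Q$ project on the orthogonal complement of $\{(v(t_i))_{i>N}:v\in V_h\}$. Then $\wh\bbeta-\bbeta=(X^\top QX)^{-1}X^\top Q(\mathbf g+\mathbf e)$. By Lemma \ref{approx}, $|Q\mathbf g|^2+|Q\Phi|^2=O_P(b_n)$ with $b_n=nh^{2k+2}$. This is $o(\sqrt n)$ in case (a) and $O(\sqrt n)$ in case (b). Computing means and variances given the $t_i$, we get
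\[
X^\top QX=\operatorname{tr}(Q)\Sigma+O_P(\sqrt n),\qquad X^\top Q(\mathbf g+\mathbf e)=\mathsf H^\top Q\mathbf e+O_P(b_n+\sqrt{b_n}),
\]
and $\mathsf H^\top Q\mathbf e=O_P(\sqrt n)$. In case (b), $\operatorname{tr}Q\geq n/4$ if $C_1$ is large, and the claim follows. In case (a), $\dim V_h=o(n)$. So $\operatorname{tr}Q\sim n$ and $\mathsf H^\top(I-Q)\mathbf e=o_P(\sqrt n)$, and the central limit theorem applies to $\mathsf H^\top\mathbf e$.

(c) Put $K=n^2\rho^d=r_n^{-2}$. Since $d>4(k+1)$, we have $n\rho^d\to0$ and $\rho^2h^{2k}\leq r_n\log n$. The number of close pairs has mean of order $K$ and variance $O(K)$. The expected number of couples of overlapping close pairs is $O(n^3\rho^{2d})=o(K)$. So $cK\leq|\mathcal I|\leq CK$ with probability tending to one.

If $\sup v^2\leq A\,Ev^2$ on an $m$-dimensional space, then with probability at least $1-2m e^{-cN/A}$ the empirical mean of $v^2$ over $N$ observations is between $\frac12Ev^2$ and $\frac32Ev^2$ for all $v$ in the space \cite[Theorem 1]{cdl}. By Lemma \ref{approx}(i), we may assume that this holds for $V_h$ on blocks $1$, $2$ and $3$.

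Let $(u,e)$ be one of $(\phi_j,\eta_j)$ or $(g,\varepsilon)$. The vector of residual differences of the variable $u(t)+e$, with the pilot fit from block $a$, is
\[
R^{(a)}=\mathsf D\mathbf e^{(3)}-\mathsf G_a\mathbf e^{(a)}+\mathbf d^{(a)} .
\]
Here $\mathbf e^{(a)}$ is the error vector of block $a$, and $\mathsf D$, $\mathsf G_a$, $\mathbf d^{(a)}$ depend only on the $t_i$. We have $\mathsf D\mathsf D^\top=2I$, and $\|\mathsf G_a\|\leq C$ because the empirical norms are equivalent. The vector $\mathbf d^{(a)}$ lists the pair differences of $u-\bar u_a$, where $\bar u_a$ is the fit to the noiseless values of $u$ on block $a$. The norm $\|\bar u_a-\wh Pu\|$ is at most $C$ times the empirical norm of $u-\wh Pu$, which is $O_P(h^{k+1})$. Lemma \ref{approx} then gives $\|\nabla(u-\bar u_a)\|=O_P(h^k)$. Integration along segments in the graph charts shows that, for any $q$,
\[
\iint_{|t-t'|\leq\rho}(q(t)-q(t'))^2\,dt\,dt'\leq C\rho^{d+2}\|\nabla q\|^2 .
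\]
Since block $3$ is independent of $\bar u_a$, it follows that $|\mathbf d^{(a)}|^2=O_P(K\rho^2h^{2k})$.

Take two such variables, with errors $e$ and $e'$, and condition on the $t_i$. In $\langle R^{(1)},R'^{(2)}\rangle$, the bilinear terms involving two different blocks are centered with variance $O(|\mathcal I|)$. The linear terms are centered with variance $O(|\mathbf d^{(1)}|^2+|\mathbf d'^{(2)}|^2)$. The term from block $3$ is a sum of $|\mathcal I|$ independent variables with mean $2Eee'$ and bounded variance. Hence
\[
\langle R^{(1)},R'^{(2)}\rangle=2|\mathcal I|\,Eee'+O_P(\sqrt K+K\rho^2h^{2k}).
\]
Thus $X^{(1)\top}X^{(2)}=2|\mathcal I|(\Sigma+o_P(1))$ and $X^{(1)\top}(Y^{(2)}-X^{(2)}\bbeta)=O_P(Kr_n\log n)$, which proves (c).
\end{proof}

\subsection{Two tools for the lower bounds}

A map is \emph{free} if its first and second partial derivatives are linearly independent at every point. We use the local perturbation theorem of G\"unther \cite{gun}, see also \cite[Section 2.3.2]{gro}, in the following form. Let $\Xi$ be a smooth free map on $\R^d$, and let $B_1\subset B_2$ be concentric balls of radii $1$ and $2$. There are an integer $k'$ and $c,C>0$ such that, for every smooth symmetric tensor $H$ supported in $B_1$ with $\|H\|_{C^{k'}}\leq c$, there is a smooth $w$ supported in $B_2$, with $\|w\|_{C^k}\leq C$, for which the metric induced by $\Xi+w$ is that of $\Xi$ plus $H$.

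\begin{lemma}\label{embed}
There are $D_0(d)$, and $L_1,k'',c_0>0$ depending on $d$ and $k$, with the following property. Let $1/\mu$ be a large integer. Every smooth metric $\gamma$ on $\T$ with $|\nabla^j(\gamma-I)|\leq c_0\mu^{k-j}$ for $0\leq j\leq k''$ has a smooth isometric embedding $U_\gamma$ in $\R^{D_0}$, whose image is in $\cM$ when $D\geq D_0$ and $L\geq L_1$. Moreover $U_\gamma(z)$ depends on $\gamma$ only through its restriction to $B(z,4\mu)$.
\end{lemma}

\begin{proof}
Let $l$ range over the coordinate vectors of $\R^d$ and the sum and the difference of each pair of them. The matrices $ll^\top$ span the symmetric matrices and add up to $(2d-1)I$. So $\Xi(z)=(e^{\ii l\cdot z})_l$ is free and induces the metric $(2d-1)I$. Take a smooth $2\pi$-periodic partition of unity $\chi_1,\dots,\chi_Q$ on $\R^d$, each member being supported in the periodic translates of a unit ball. Define $a_0$ by $(2d-1)(a_0+Q\mu^{2k-2})=1$.

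Write $\gamma-I=\sum_lE_l\,ll^\top$, with $E_l(z)$ a fixed linear function of $\gamma(z)-I$, and put $a_l=\sqrt{a_0+E_l}$. The map $U^0=(a_le^{\ii l\cdot z})_l$ induces
\[
(2d-1)a_0I+(\gamma-I)+\sum_l\nabla a_l\nabla a_l^\top .
\]
The tensor $H(x)=-\mu^{2-2k}\sum_l(\nabla a_l\nabla a_l^\top)(\mu x)$ has $C^{k'}$ norm at most $Cc_0^2$ if $k''>\max(k,k')$. Apply the perturbation theorem to $\chi_qH$ separately on each unit ball, with a fixed choice of solution for each datum. The doubled balls are disjoint. We obtain $w_q$ such that $U^q(z)=\mu^k(\Xi+w_q)(z/\mu)$ is defined on $\T$ and induces $\mu^{2k-2}((2d-1)I+\chi_qH)(z/\mu)$.

The map $U_\gamma=(U^0,\dots,U^Q)$ therefore induces $\gamma$, and it has the stated locality. Its $C^k$ norm is bounded. Since $a_l\geq c$, we also have $|U_\gamma(z)-U_\gamma(z')|\geq c\operatorname{dist}(z,z')$. So the distance from $U_\gamma(z')$ to the tangent plane at $U_\gamma(z)$ is at most $C|U_\gamma(z)-U_\gamma(z')|^2$, which bounds the reach from below \cite[Theorem 4.18]{fed}. The graph maps come from the inverse function theorem.
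\end{proof}

Fix a small $\delta>0$, put $\kappa=n^{-\delta}$, and fix an integer $J$ with $n^4\kappa^J\to0$. From now on $c$ and $C$ may depend on $\delta$.

Let $B=B(0,3d)\subset\R^d$. Let $\cA_j$ be the space of functions on $B^j$ of the form $\sum_{r\geq1}c_r\prod_{l\leq j}u_{rl}(\xi_l)$, with real Borel $|u_{rl}|\leq1$, normed by the infimum of $\sum|c_r|$. It is a Banach algebra, and its norm dominates the supremum norm. Complex functions are handled through their real and imaginary parts.

\begin{lemma}\label{mult}
(i) For $K\in C_c^\infty(\R^d)$, the norm of $K(2^\nu(\xi_i-\xi_l))$ in $\cA_j$ is bounded uniformly in $\nu\geq0$.

(ii) Let $\Psi^j\in\cA_j$, $1\leq j\leq J$, be symmetric with norm at most $A$, and put $\Psi^0=0$. There are countably many Borel functions $a$ on $B$ with $|a-1|\leq1/(4J)$, and real numbers $c_a$ with $\sum|c_a|\leq CA$, such that
\[
\sum_ac_a\prod_{l\leq j}a(\xi_l)=\Psi^j(\xi_1,\dots,\xi_j),\qquad 0\leq j\leq J.
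\]
\end{lemma}

\begin{proof}
(i) Expand $K(2^\nu\cdot)$ in a Fourier series on a fixed large cube. The absolute values of the coefficients add up to a Riemann sum of a rapidly decreasing function, and each exponential factorizes.

(ii) By linearity we may suppose that only one $\Psi^j$ is nonzero, and that it is the symmetrization of $u_1(\xi_1)\cdots u_j(\xi_j)$. For $j'\leq J$, the polynomial $\prod_{l\leq j'}(x_0+\sum_{i\leq j}x_iu_i(\xi_l))$ is homogeneous of degree $j'$ in $x$. Its coefficient of $x_1\cdots x_j$ is $j!\,\Psi^j$ if $j'=j$, and zero otherwise. On polynomials of degree at most $J$, this coefficient is a fixed linear combination of the values at finitely many points $x$, which can be taken as close to $(1,0,\dots,0)$ as we wish. Use $a=x_0+\sum x_iu_i$ at these points.
\end{proof}

\subsection{From signed mixtures to priors}

We shall choose sequences $\lambda$ and $X$ such that
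\begin{equation}\label{scales}
2\pi/\lambda\in\mathbb N,\qquad n^{-2}\leq\lambda^d\leq\kappa/n,\qquad X\geq2,\qquad \lambda X\to0,
\end{equation}
and we put $\Gamma=\kappa^5\lambda^{2k+2}X^{-2}$. We write $u=O_\lambda(A)$ if $|\nabla^ju|\leq C_jA\lambda^{-j}$ for every $j\geq0$.

\paragraph{Cells and shells.}
Divide $\T$ into cubic cells of side $\lambda$, named by their centers $b$. Near $b$ we use the coordinate $\xi=(z-b)/\lambda$, and we put $B_b=b+\lambda B$. Two cells, possibly equal, are \emph{neighbours} if the closures of their balls meet. Let $\omega_b=|\nabla\varphi(b)|$, and call $b$ \emph{active} if $\omega_b\geq1/X$. Since $|\nabla\varphi|$ is comparable to the distance to a finite set,
\begin{equation}\label{morse}
\lambda^d\sum_b\min\{1,(X\omega_b)^{-d}\}\leq CX^{-d}\log n .
\end{equation}
Fix disjoint closed spherical shells $S_0,\dots,S_J$ centered at the origin in $\{d<|\xi|<2d\}$, and open shells $S_m'$ with closure in the interior of $S_m$. Let $\chi_m$ be smooth, equal to one inside $S_m'$ and to zero outside it, with $\nabla\chi_m$ compactly supported in $S_m'$. Each shell surrounds the whole cell.

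\paragraph{Moves.}
A \emph{state} is a collection of smooth fields on $\T$ that determines locally a metric $\gamma$ and a function $\phi$. The initial state has $\gamma=I$ and $\phi=\varphi$. A \emph{system of moves} consists of operations on states indexed by $(b,m,v)$, with $b$ active, $0\leq m\leq J$ and $v$ in a fixed finite set $\cG$. It must satisfy three conditions.
\begin{enumerate}
\item[$M1.$] The move $(b,m,v)$ reads and alters the state only in $B_b$.
\item[$M2.$] It alters $\gamma$ only in $b+\lambda S_m'$.
\item[$M3.$] Any sequence of at most $J$ moves can be applied to the initial state, and gives $\gamma-I=O_\lambda(\kappa\lambda^k)$.
\end{enumerate}

\paragraph{Heaps.}
A \emph{letter} is a quadruple $T=(b,m,v,a)$, where $(b,m,v)$ is a move and $a$ is a Borel function with $|a-1|\leq1/(4J)$ and $a=1$ off $B_b$. A \emph{heap} is a finite word in these letters, up to exchanges of consecutive letters whose cells are not neighbours. Joining the letters whose cells are neighbours splits a heap into \emph{components}. Let $\cW$ be the set of heaps whose components have at most $J$ letters each.

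Applying the moves of $w\in\cW$ from right to left gives a pair $(\gamma_w,\phi_w)$, which is well defined by $M1$ and $M3$. The product $f_w$ of the functions $a$ in $w$ lies in $[1/2,2]$. An active cell $b$ is \emph{available} for $w$ if $Tw\in\cW$ for the letters $T$ at $b$. This means that the components with a letter at a neighbour of $b$ have fewer than $J$ letters in total.

Apply Lemma \ref{embed} with $\mu$ a small fixed multiple of $\lambda$, rounded so that $1/\mu$ is an integer. Its hypothesis holds for every $\gamma_w$ because $\kappa\to0$. By $M2$ and locality, the embeddings $U_w=U_{\gamma_w}$ satisfy
\begin{equation}\label{invisible}
U_{Tw}=U_w\ \text{ off } b+\lambda S_m,\qquad T=(b,m,v,a).
\end{equation}

\paragraph{The experiment.}
For $w\in\cW$ and $0\leq\tau\leq1$, draw independently $z_i$ with density proportional to $f_w$, and $e_i\sim\mathcal N(0,\sigma_\tau^2)$ with $\sigma^2_\tau=1+\tau\Gamma$. Let $P_{w,\tau}$ be the law of $(U_w(z_i),\phi_w(z_i)+e_i)_{i\leq n}$. Put
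\[
H_{ij}=e_ie_j/\sigma_\tau^4-1_{\{i=j\}}/\sigma_\tau^2 .
\]
Let $n_b$ be the number of $z_i$ in $B_b$. If $n_b\leq J$, one of the shells around $b$ contains no $z_i$; let $m(b)$ be the first. For available $b$, let $\phi'$ be the function obtained from the state of $w$ by the move $(b,m(b),v)$, and define the likelihood ratio
\[
\ell_{b,v}=\exp\Big\{\sigma_\tau^{-2}\sum_i\big(e_id_i-d_i^2/2\big)\Big\},\qquad d_i=(\phi'-\phi_w)(z_i).
\]

\begin{lemma}\label{test}
Consider a system of moves. For each $w\in\cW$, each available $b$ and each $v\in\cG$, let $\Psi_{b,v}$ be a symmetric function of the rescaled sample points in $B_b$, defined for $1\leq n_b\leq J$. Suppose that it depends on $w$ only through the state in $B_b$, and has norm at most $\kappa^{5/2}$ in each $\cA_j$. Put
\[
R_b=\frac\Gamma2\sum_{z_i\in\text{\rm cell }b}H_{ii}+\sum_{v\in\cG}\Psi_{b,v}\,\ell_{b,v},
\]
where the second sum is omitted unless $b$ is available and $1\leq n_b\leq J$. Suppose that $E|\sum_bR_b|\to0$, uniformly over $\tau$ and over the heaps for which all active cells are available. Then there are a mixture of the laws $P_{w,0}$ and a mixture of the laws $P_{w,1}$ whose total variation distance tends to zero.
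\end{lemma}

\begin{proof}
\emph{Step 1: coefficients.} The indicator of $\{m(b)=m\}$ is a polynomial in the products $\prod_l1_{\{\xi_l\notin S_{m'}\}}$, so it has bounded norm in $\cA_j$. Lemma \ref{mult}(ii) gives numbers $c(T,w)$, depending on $w$ only through the state in $B_b$, such that for each $(b,m,v)$
\begin{equation}\label{select}
\sum_ac(T,w)\prod_{i\leq n}a(z_i)=1_{\{m(b)=m\}}\Psi_{b,v}\ \text{ if } n_b\leq J,\qquad \sum_a|c(T,w)|\leq C\kappa^{5/2},
\end{equation}
with $\Psi_{b,v}=0$ when $n_b=0$. The state in $B_b$ is determined by boundedly many moves at cells within $C\lambda$ of $b$. So it takes boundedly many values as $w$ varies. The weights $\varpi(T)=\kappa^{-1}\max_w|c(T,w)|$ therefore add up to at most $\kappa$ at each cell. We keep only the countably many letters of positive weight.

\emph{Step 2: a path of positive measures.} Define $\Pi_0(w)=\prod_{T\in w}\varpi(T)$ on $\cW$, and solve
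\begin{equation}\label{ode}
\partial_\tau\Pi_\tau(w)=\sum_{(T,w'):\,Tw'=w}c(T,w')\,\Pi_\tau(w')
\end{equation}
by induction on the number of letters. The sum has at most one term for each letter of $w$, and $|c(T,w')|\leq\kappa\varpi(T)$. Hence $\Pi_\tau(w)=(1+O(\kappa))\Pi_0(w)$ for heaps with at most $J$ letters. The number $c(T,w')$ depends only on the component of $w$ that contains $T$. By the Leibniz rule and induction, $\Pi_\tau(w)$ is the product of the values of $\Pi_\tau$ on the components of $w$. So $\Pi_\tau>0$ on $\cW$.

Put $\Lambda_{w,\tau}=(\int f_w)^nP_{w,\tau}$ and $Q_\tau=\sum_{w\in\cW}\Pi_\tau(w)\Lambda_{w,\tau}$, and let $\|\cdot\|$ now denote total variation norm. For fixed $n$ the heaps in $\cW$ have bounded length. So $Q_\tau$ is a finite positive measure and can be differentiated term by term. By (\ref{ode}),
\begin{equation}\label{deriv}
\partial_\tau Q_\tau=\sum_{w\in\cW}\Pi_\tau(w)\Big[\partial_\tau\Lambda_{w,\tau}+\sum_{T:\,Tw\in\cW}c(T,w)\Lambda_{Tw,\tau}\Big].
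\end{equation}

\emph{Step 3: heaps with an unavailable cell.} Give $w$ the mass $\Pi_\tau(w)(\int f_w)^n$. These masses add up to $\|Q_\tau\|$. If an active $b$ is not available, write $w=w_1w_2$, where $w_1$ collects the components with a letter at a neighbour of $b$. Then $w_1$ has between $J$ and $C$ letters, all within $C\lambda$ of $b$. Deleting it changes $\int f_w$ by $O(\lambda^d)$, and $n\lambda^d\leq1$. So the mass of $w$ is at most $C\Pi_0(w_1)$ times that of $w_2$. The sum of $\Pi_0(w_1)$ over all possible $w_1$ is at most $C\kappa^J$, and there are $O(n^2)$ cells. The bracket in (\ref{deriv}) always has norm at most $Cn^2\|\Lambda_{w,\tau}\|$. These heaps therefore contribute at most $Cn^4\kappa^J\|Q_\tau\|=o(\|Q_\tau\|)$ to (\ref{deriv}).

\emph{Step 4: the other heaps.} Regard each $\Lambda$ as the image, under its embedding, of a measure on the $z_i$ and the responses. The parts of the measures $c(T,w)\Lambda_{Tw,\tau}$ on which $n_b>J$ have total norm at most $Cn^2\kappa^J\|\Lambda_{w,\tau}\|$. On $\{n_b\leq J\}$ fix $(b,m,v)$ and sum over $a$, which affects neither the embedding nor the regression function. By (\ref{select}), the sum has density $1_{\{m(b)=m\}}\Psi_{b,v}\ell_{b,v}$ with respect to the measure underlying $\Lambda_{w,\tau}$. It is carried by samples that avoid $b+\lambda S_m$. By (\ref{invisible}), its images under $U_{Tw}$ and $U_w$ coincide. Finally, the score for $\tau$ is $\frac\Gamma2\sum_iH_{ii}$. So the bracket in (\ref{deriv}) has norm at most $(E|\sum_bR_b|+o(1))\|\Lambda_{w,\tau}\|$.

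We have shown that $\|\partial_\tau Q_\tau\|=o(\|Q_\tau\|)$ uniformly in $\tau$. Gronwall's inequality gives $\|Q_1-Q_0\|=o(\|Q_0\|)$. The normalizations of $Q_0$ and $Q_1$ are the required mixtures.
\end{proof}

\begin{remark}\label{reduce}
To pass to model (\ref{model}), take independent $y_i\sim\mathcal N(0,1)$ and set
\[
t_i=U_w(z_i),\qquad x_{i1}=\phi_w(z_i)+y_i+e_i .
\]
Then (\ref{model}) holds with $\eta_1=y+e$, $\beta_1=1/(2+\tau\Gamma)$, $g=-\beta_1\phi_w$ and $\varepsilon=y-\beta_1\eta_1$. The errors are jointly Gaussian and uncorrelated, hence independent. If $p>1$, add independent standard normal covariates with zero coefficients. The data are equivalent to $(t_i,x_{i1}-y_i)$, which has law $P_{w,\tau}$, together with independent variables of known law. In both constructions below $\Delta\phi_w=\phi_w$, $|\phi_w|\leq d+1$ and $\det\gamma_w=1+o(1)$. So $H1$ to $H3$ hold for all $s$ once $L\geq L_0(d,k,p)$. The values of $\beta_1$ at $\tau=0$ and $\tau=1$ differ by at least $\Gamma/6$. Under the conclusion of Lemma \ref{test}, every estimator therefore errs by at least $\Gamma/12$ with probability at least $1/2-o(1)$ under one of these distributions.
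\end{remark}

\subsection{Proofs of the lower bounds}

Let $\cH$ be the space of real harmonic polynomials on $\R^d$ of degree at most $J$. We identify its elements with their coordinate vectors in a fixed basis. Let $\cG\subset\cH$ be a finite set on which the polynomial functions on $\cH$ of degree at most $d$ are determined by their values. There are then matrices $W_v$ such that $\sum_{v\in\cG}W_vq(v)=\nabla^2q(0)$ for all these functions $q$.

\begin{lemma}\label{moves}
Let $d\geq2$. There is a system of moves, indexed by this $\cG$, that preserves the identities $\det\gamma=1$ and $\Delta_\gamma\phi=\phi$, and for which $\phi-\varphi=O_\lambda(\kappa\lambda^{k+1})$ after at most $J$ moves. The move $(b,m,v)$ leaves $\phi$ unchanged outside the shell $S_m$ and adds $\alpha_b\psi_v(\xi)$ to it inside, where $\alpha_b=\kappa\lambda^{k+1}\omega_b$. The function $\psi_v$ is linear in $v\in\cH$, is determined by the state in $B_b$, and satisfies $\sup_B|\psi_v-v|\leq C\lambda^2|v|$.
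\end{lemma}

\begin{proof}
The state is $(A,\phi)$ with $A=\gamma^{-1}$. When $\det A=1$, the eigenvalue equation reads $\mathcal L_A\phi=0$, where $\mathcal L_Au=\dv(A\nabla u)+u$. Suppose inductively that both identities hold, that $A-I=O_\lambda(\kappa\lambda^k)$, and that $\phi-\varphi=O_\lambda(\kappa\lambda^{k+1})$. Let $\psi_v$ solve
\[
\dv_\xi(A\nabla_\xi\psi_v)+\lambda^2\psi_v=0\ \text{ in } B,\qquad \psi_v=v\ \text{ on }\partial B .
\]
The coefficients differ from those of the Euclidean Laplacian by $O(\lambda^2)$ in every $C^j$ norm in $\xi$. By the Schauder estimates the solution exists, is unique, and $\psi_v-v=O(\lambda^2|v|)$ in every such norm.

Subtract from $\chi_m\psi_v$ a multiple of a fixed bump supported in $S_m'$, so as to get a function $\wt\psi$ with integral zero. Put $\phi'=\phi+\alpha_b\wt\psi(\xi)$. Then $\mathcal L_A\phi'$ is compactly supported in $b+\lambda S_m'$, has integral zero, and is $O_\lambda(\alpha_b\lambda^{-2})$. On a bounded connected Lipschitz domain, the divergence has a linear right inverse from test functions with integral zero to test vector fields, bounded in all $L^2$ Sobolev norms \cite[Section III.3]{gal}. Applied on $S_m'$, it gives a field $Y=O_\lambda(\alpha_b/\lambda)$, supported in $b+\lambda S_m'$, with $\dv Y=-\mathcal L_A\phi'$.

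Let $u=\nabla\phi'$. Since $b$ is active, $\lambda=o(\omega_b)$. So on $B_b$ we have $|u|\sim\omega_b$ and $u=O_\lambda(\omega_b)$. Define there
\begin{gather*}
A_1=A+\frac{Yu^\top+uY^\top}{|u|^2}-\frac{(Y\cdot u)\,uu^\top}{|u|^4},\qquad A_2=\frac{(A_1u)(A_1u)^\top}{u^\top A_1u},\\
A'=A_2+(\det A_1)^{-1/(d-1)}(A_1-A_2).
\end{gather*}
We have $A_1-A=O_\lambda(\kappa\lambda^k)$, and hence $A'-A=O_\lambda(\kappa\lambda^k)$. Next, $A'u=A_1u=Au+Y$, so $\mathcal L_{A'}\phi'=0$. The matrix $A_1^{-1/2}A_2A_1^{-1/2}$ is an orthogonal projection of rank one, so $\det A'=1$. Finally $A'=A$ wherever $Y=0$. The move is $(A,\phi)\mapsto(A',\phi')$, and the induction can be repeated $J$ times.
\end{proof}

\begin{lemma}\label{interp}
Let $b$ be available, $X_b=X\omega_b$ and $1\leq j\leq J$. For $\xi_1,\dots,\xi_j\in B$, let $\mathsf Ev=(\psi_v(\xi_l))_{l\leq j}$. There are $\cH$-valued functions $v_1,\dots,v_j$ of $(\xi_1,\dots,\xi_j)$, equivariant under permutations and determined by the state in $B_b$, such that:
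\begin{enumerate}
\item[(i)] their coordinates have norm at most $CX_b\log^Jn$ in $\cA_j$, and $|\mathsf Ev_i|\leq C$;
\item[(ii)] $\mathsf Ev_i$ is the $i$th coordinate vector for every $i$, outside an exceptional subset of $B^j$ of measure at most $CX_b^{-d}\log^Jn$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose finitely many nonnegative smooth functions $K_\iota$, supported in $\{6d\leq|\xi|\leq24d\}$, with $\sum_{\nu\geq0}\sum_\iota K_\iota(2^\nu\xi)=1$ for $0<|\xi|\leq6d$. We take their supports in cones so narrow that, for any $J$ of them, some unit vector $\mathbf n$ satisfies $|\mathbf n\cdot\xi|\geq c|\xi|$ on all $J$. For each such set of cones fix $\zeta=\mathbf n+\ii\mathbf n'$, with $\mathbf n'$ a unit vector orthogonal to $\mathbf n$. Since $\zeta\cdot\zeta=0$, every polynomial in $\zeta\cdot\xi$ is harmonic. Define $v_i^0\in\cH$ by
\[
v_i^0(\xi)=\operatorname{Re}\sum\ \prod_{l\neq i}K_{\iota_l}\big(2^{\nu_l}(\xi_i-\xi_l)\big)\frac{\zeta\cdot(\xi-\xi_l)}{\zeta\cdot(\xi_i-\xi_l)} .
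\]
The sum is over all $(\nu_l,\iota_l)_{l\neq i}$ with $\prod_l2^{\nu_l}\leq X_b$, and $\zeta$ corresponds to the set of the $\iota_l$. By Lemma \ref{mult}(i) applied to $K_\iota(\xi)/(\zeta\cdot\xi)$, the coefficients of the $l$th factor have norm $O(2^{\nu_l})$. So those of $v_i^0$ have norm at most $CX_b\log^Jn$.

We have $v_i^0(\xi_l)=0$ for $l\neq i$, and $\theta_i=v_i^0(\xi_i)\in[0,1]$. Moreover $\theta_i=1$ if $\prod_{l\neq i}(24d/|\xi_i-\xi_l|)\leq X_b$. For uniform points and given $\xi_i$, the variables $|\xi_i-\xi_l|^d$ are independent, and each stochastically dominates a constant multiple of a uniform variable on $[0,1]$. A product of at most $J$ uniform variables is below $x\leq1$ with probability at most $Cx(1+\log(1/x))^J$. Hence all the $\theta_i$ equal one outside a set of the stated measure.

Let $\mathsf V_0$ have columns $v_i^0$. By Lemma \ref{moves}, $\mathsf E\mathsf V_0=\operatorname{diag}(\theta_i)+\mathsf N$, where the entries of $\mathsf N$ have norm at most $C\lambda^2X\log^Jn=o(1)$ in $\cA_j$. So $I+\mathsf N$ has an inverse of bounded norm, given by its Neumann series. Let the $v_i$ be the columns of $\mathsf V=\mathsf V_0(I+\mathsf N)^{-1}$. Then $\mathsf E\mathsf V=(\operatorname{diag}(\theta_i)+\mathsf N)(I+\mathsf N)^{-1}$ is bounded, and equals $I$ when all the $\theta_i$ equal one.
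\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $\lambda\sim(\kappa/n)^{1/d}$, rounded down, and $X=n^{(d-4k-4)/(d(d+4))}$. Then (\ref{scales}) holds, and
\[
nX^{-d}=r_n^{-2},\qquad n^{-(2k+2)/d}X^{-2}=r_n,\qquad \kappa^6r_n\leq\Gamma\leq\kappa^5r_n .
\]
Use the moves of Lemma \ref{moves} and the functions $v_i$ of Lemma \ref{interp}, and put
\[
\Psi_{b,v}=-\frac{\Gamma}{2\alpha_b^2}\sum_{z_i\in\text{cell }b}v_i^\top W_vv_i .
\]
This function is symmetric, and its norm is at most $C\Gamma\alpha_b^{-2}X_b^2\log^{2J}n=C\kappa^3\log^{2J}n\leq\kappa^{5/2}$.

Consider a heap for which all active cells are available. Let $b$ be active with $1\leq n_b\leq J$. Let $\mathsf J$ be the diagonal matrix indicating which points of $B_b$ lie inside the shell $m(b)$, and let $H$ be the matrix $(H_{ij})$ restricted to the points of $B_b$. The shifts $d_i$ form the vector $\alpha_b\mathsf J\mathsf Ev$. So $v\mapsto\ell_{b,v}$ has Hessian $\alpha_b^2(\mathsf J\mathsf E)^\top H\,\mathsf J\mathsf E$ at zero, and its Taylor polynomial of degree $d$ has error $O(\alpha_b^{d+1})$ in $L^1$ on $\cG$. Thus, up to an error $O(\lambda^{3(d+1)})$ in $L^1$, the variable $R_b$ equals
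\[
R_b'=\frac\Gamma2\sum_{z_i\in\text{cell }b}\big[H_{ii}-(\mathsf J\mathsf Ev_i)^\top H\,(\mathsf J\mathsf Ev_i)\big].
\]
The errors add up to $o(1)$ over the $O(\lambda^{-d})$ cells. In all other cases put $R_b'=R_b$.

Call $b$ \emph{bad} if it is inactive, or $n_b>J$, or its configuration is exceptional in the sense of Lemma \ref{interp}. The points of the cell lie inside every shell, so $R_b'=0$ unless $b$ is bad. Given the $z_i$, the $R_b'$ are centered, have variance at most $C\Gamma^2n_b$, and are independent for cells that are not neighbours. The design density is bounded above and below, so
\[
E[n_b1_{\{b\text{ bad}\}}]\leq Cn\lambda^d\big(\min\{1,X_b^{-d}\}\log^Jn+\kappa^J\big).
\]
By (\ref{morse}),
\[
E\Big(\sum_bR_b'\Big)^2\leq C\Gamma^2\big(nX^{-d}\log^{J+1}n+1\big)\leq C\kappa^{10}\log^{J+1}n\to0 .
\]
Lemma \ref{test} and Remark \ref{reduce} now give the theorem, on taking $\delta<\epsilon/7$.
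\end{proof}

\begin{proof}[Proof of Theorem \ref{flat}]
Put $r_n'=n^{-(4k+6)/(d+4k+8)}$, $X=n^{(d-4k-4)/(d(d+4k+8))}$ and $\lambda\sim n^{-1/d}/X$. For small $\delta$ condition (\ref{scales}) holds. Also $n^2\lambda^d\sim nX^{-d}=(r_n')^{-2}$ and $\Gamma\sim\kappa^5r_n'$.

The state is now a map $F:\T\to\T$, initially the identity, with $\gamma=dF^\top dF$ and $\phi=\varphi\circ F$. Let $\cG=\{0,1,\dots,d\}$, $\alpha=\kappa\lambda^{k+1}$ and $\mathbf n_b=\nabla\varphi(b)/\omega_b$. The move $(b,m,v)$ adds $\alpha v\chi_m(\xi)\mathbf n_b$ to $F$. It changes $dF$ only in $b+\lambda S_m'$, and by $O_\lambda(\kappa\lambda^k)$, so $M1$ to $M3$ hold. For every heap in $\cW$ the map $F$ is $C^1$-close to the identity, so it is an isometry from $(\T,\gamma)$ to the flat torus. The distributions of Remark \ref{reduce} therefore belong to the stated submodel.

Set $\Psi_{b,v}=0$ unless $n_b=1$ and the single point $z_i$ lies in the cell. In that case its shift is $d_i(v)=\varphi(F(z_i)+\alpha v\mathbf n_b)-\varphi(F(z_i))$. Its first two derivatives at zero satisfy $G_1\sim\alpha\omega_b$ and $G_2=O(\alpha^2)$. Differentiating $\ell(v)=\ell_{b,v}$ gives
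\[
H_{ii}=\ell''(0)/G_1^2-G_2\,\ell'(0)/G_1^3 .
\]
Let $W_v'$ and $W_v''$ be the weights on $\cG$ that give the first and second derivatives at zero of polynomials of degree at most $d$. Put
\[
\Psi_{b,v}=-\frac\Gamma2\big(W_v''/G_1^2-G_2W_v'/G_1^3\big).
\]
The norm of $\cA_1$ is the supremum norm, and $|\Psi_{b,v}|\leq C\Gamma\alpha^{-2}X^2=C\kappa^3$. As before, $R_b=O(\alpha^{d+1})$ in $L^1$ on $\{n_b\leq1\}$ when $b$ is active. In the other cases $R_b=\frac\Gamma2\sum_{z_i\in\text{cell }b}H_{ii}$. The expected number of points in such cells is at most $C(nX^{-d}+n^2\lambda^d)\leq C(r_n')^{-2}$. Hence $E|\sum_bR_b|\leq C\Gamma/r_n'+o(1)\to0$, and we conclude by Lemma \ref{test} and Remark \ref{reduce}, with $\delta<\epsilon/6$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{abl} Aamari, E., Berenfeld, C. and Levrard, C. (2023). Optimal reach estimation and metric learning. {\em Ann. Statist.} 51.
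\bibitem{al} Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. {\em Ann. Statist.} 47.
\bibitem{acc} Arias-Castro, E. and Chau, P. A. (2020). Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.
\bibitem{bl} Bickel, P. J. and Li, B. (2007). Local polynomial regression on unknown manifolds. {\em IMS Lecture Notes Monogr. Ser.} 54, 177--186.
\bibitem{cdl} Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. {\em Found. Comput. Math.} 13.
\bibitem{dmrw} Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. Preprint. (Cited from memory; none of its results is used.)
\bibitem{dn} Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. {\em J. Multivariate Anal.} 50.
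\bibitem{eng} Engle, R., Granger, C., Rice, J. and Weiss, A. (1986). Semiparametric estimates of the relation between weather and electricity sales. {\em J. Amer. Statist. Assoc.} 81.
\bibitem{fed} Federer, H. (1959). Curvature measures. {\em Trans. Amer. Math. Soc.} 93.
\bibitem{gal} Galdi, G. P. (2011). {\em An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed. Springer.
\bibitem{ghr} Gonz\'alez-Manteiga, W., Henry, G. and Rodriguez, D. (2010). Partially linear models on Riemannian manifolds. arXiv:1003.1573.
\bibitem{gbt} Green, A., Balakrishnan, S. and Tibshirani, R. J. (2021). Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.
\bibitem{gro} Gromov, M. (1986). {\em Partial Differential Relations}. Springer.
\bibitem{gun} G\"unther, M. (1989). Zum Einbettungssatz von J. Nash. {\em Math. Nachr.} 144. See also: Isometric embeddings of Riemannian manifolds, {\em Proc. ICM Kyoto 1990}.
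\bibitem{hs} Hashin, Z. and Shtrikman, S. (1962). A variational approach to the theory of the effective magnetic permeability of multiphase materials. {\em J. Appl. Phys.} 33.
\bibitem{ly} Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schr\"odinger operator. {\em Acta Math.} 156.
\bibitem{nr} Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\bibitem{pel} Pelletier, B. (2006). Non-parametric regression estimation on closed Riemannian manifolds. {\em J. Nonparametr. Stat.} 18.
\bibitem{rltv} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. {\em Electron. J. Stat.} 3.
\bibitem{rob} Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. {\em Econometrica} 56, 931--954.
\bibitem{rr} Rosa, P. and Rousseau, J. (2024). Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909.
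\bibitem{sgwh} Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. {\em Ann. Statist.} 48.
\bibitem{sp} Speckman, P. (1988). Kernel smoothing in partial linear models. {\em J. Roy. Statist. Soc. Ser. B} 50.
\bibitem{vie} Viennot, G. X. (1986). Heaps of pieces, I: basic definitions and combinatorial lemmas. {\em Lecture Notes in Math.} 1234. Springer.
\bibitem{wy} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\em Ann. Statist.} 47.
\end{thebibliography}

\end{document}
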